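# WHEN DOES THE MINKOWSKI-FARKAS LEMMA FORCE A CLOSED RANGE?

Claude

*Autonomous unpublished manuscript*

## I. Introduction

**I.1.** This paper grows out of a withdrawn passage in Hurwicz's "Programming in Linear Spaces" [9]. Let $T$ be a bounded operator from a real Banach space $X$ into a real Banach space $Y$ ordered by a closed convex cone $P$. Call $T$ a *Farkas operator* if every continuous linear functional that is non-negative on $\{x: Tx\ge 0\}$ has the form $y^*\circ T$ with $y^*$ continuous and non-negative on $P$.

When $P=\{0\}$, Hausdorff's theorem [8] identifies the Farkas operators as those with closed range. The appendix to Part III of [9] asserts that Farkas operators have closed range whenever $P$ is normal. A note added in a later printing retracts the appendix, but does not say what remains of the assertion. We ask for which cones it is true, and say that those cones have the *closed range property*.

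Our main result is that the positive cone of a certain infinite-dimensional reflexive Banach lattice has this property. Such an example has to be unusual. We show that the property fails for every generating cone ($P-P=Y$) as soon as $Y$ has a quotient isomorphic to $c_0$ or to some $\ell_s$, $1<s<\infty$.

II contains notation and two standard lemmas. III corrects the assertion and characterizes the cones for which it needs no correction. IV gives the negative results, and V the construction.

**I.2.** Think of $x$ as a list of activity levels and of $Tx$ as net output. The Farkas property guarantees that all linear consequences of the constraints are certified by shadow prices. Under equality constraints this requires every limit of producible vectors to be producible. Under inequality constraints it turns out to require that every such limit be *dominated* by a producible vector. Our question is whether free disposal can conceal a failure of closedness. For generating cones in the familiar spaces it can. In the lattice of V it cannot, although every vector there is a difference of positive ones.

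**I.3.** Hurwicz proved that $T$ is a Farkas operator exactly when the adjoint image of the conjugate cone is weak* closed ([9], Theorem III.4). Later criteria of this kind may be found in [3] and, for finite dimensions, in [13]. The usual sufficient condition is $T(X)+P=Y$, studied by Robinson [16] and by Zowe and Kurcyusz [18]. Our results concern the converse direction.

1. If $T$ is a Farkas operator, then $\overline{T(X)}\subseteq T(X)+P$ (Theorem III.1).

2. $P$ lacks the closed range property exactly when there are closed subspaces $W\subseteq F$ such that $F\subseteq W+P$, $\dim F/W=\infty$, and all continuous non-negative functionals on $F$ have continuous non-negative extensions (Theorem III.2).

3. Generating cones lack the property in spaces with a quotient isomorphic to $c_0$ or $\ell_s$, $1<s<\infty$ (Theorem IV.1). So do the positive cones of non-reflexive Banach lattices (Theorem IV.2).

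4. There is an infinite-dimensional reflexive Banach lattice in which $W\subseteq F\subseteq W+P$, for closed subspaces, always implies $\dim F/W<\infty$. Its positive cone has the closed range property (Theorem V.1).

The first two results use only classical tools. The closest predecessor of the fourth that we know is Gowers's solution of the hyperplane problem [6]. His space is *tight by support* in the sense of Ferenczi and Rosendal [5]: disjointly supported infinite-dimensional subspaces are never isomorphic. By Theorem IV.3, its dual settles our question for operators with dense range. Arbitrary operators require control of all quotients of all subspaces.

The norm in V is a variant of Gowers's. It uses the coding of Maurey and Rosenthal [14], estimates of the type introduced by Schlumprecht [17] and Gowers and Maurey [7], and parameters in the style of Argyros and Deliyanni [1]. The lifting of averages from a quotient follows Ferenczi [4]. The additional ingredient is Lemma V.4, which compares a scale of asymmetric quotient norms in order to separate a vector from the negative part of a functional.

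## II. Notation and Two Lemmas

**II.1.** Spaces are real Banach spaces, operators are bounded, and cones are closed and convex. $B_X$ is the closed unit ball of $X$. As in [9], put
$$P^\oplus=\{y^*\in Y^*: y^*\ge0\text{ on }P\},\qquad Z_T=T^*(P^\oplus),\qquad V_T=(T^{-1}P)^\oplus .$$
Then $V_T$ is the weak* closure of $Z_T$ ([9], Theorem III.3), and $T$ is a Farkas operator when $Z_T=V_T$. A closed subspace $F$ has the *extension property* if every member of $(F\cap P)^\oplus\subseteq F^*$ is the restriction of a member of $P^\oplus$.

For $h\in Y^*$ put $\beta(h)=\sup\{h(y):y\in P\cap B_Y\}$. In a Banach lattice, $\beta(h)=\|h^+\|$.

The finitely supported real sequences form the space $c_{00}$. Such sequences are *successive* if the support of each precedes the supports of the later ones; zero terms are allowed. A *block sequence* consists of non-zero successive terms. For a set $E$ of integers, $Ex$ is the restriction of $x$ to $E$.

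**II.2.** LEMMA II.1 (cf. [16], [18]). *Let $S:X\to F$ be an operator and $Q$ a cone in $F$. The following are equivalent:*

(a) $S(X)+Q=F$;

(b) *for some $c$, every $y\in F$ equals $Sx+q$ with $q\in Q$ and $\|x\|\le c\|y\|$;*

(c) *for some $c$, $\|g\|\le c\|S^*g\|$ for all $g\in Q^\oplus$.*

*They imply that $S^*(Q^\oplus)$ is weak\* closed.*

PROOF. Let $D=S(B_X)+Q$. By separation, (c) says that $B_F\subseteq c\overline D$. Under (a) the convex set $D$ is absorbing, so Baire's theorem gives (c).

Under (c), successive approximation writes each $y\in B_F$ as $\sum_{k\ge0}2^{-k}(Sx_k+q_k)$ with $\|x_k\|\le c$ and $q_k\in Q$. Then $y-S\sum 2^{-k}x_k\in Q$, which gives (b). Clearly (b) implies (a).

Finally, (c) makes the intersection of $S^*(Q^\oplus)$ with each closed ball weak* compact, and the Krein-Šmulian theorem applies.

**II.3.** LEMMA II.2. *A closed subspace $W$ satisfies $W+P=Y$ if and only if, for some $\gamma>0$, $\beta(h)\ge\gamma\|h\|$ for all $h\in W^\perp$.*

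PROOF. Apply Lemma II.1 to the inclusion of $W$ in $Y$. Under (b), each $y\in B_Y$ is congruent modulo $W$ to an element of $P$ of norm at most $1+c$. This gives the inequality.

Conversely, let $g\in P^\oplus$ and $d=\|g|_W\|$. Choose $h\in W^\perp$ with $\|g+h\|=d$. Then $\beta(h)\le d$, so $\|g\|\le d+d/\gamma$. This is (c).

## III. What the Minkowski-Farkas Lemma Implies About the Range

**III.1.** THEOREM III.1. *Let $T:X\to Y$ be an operator and $F=\overline{T(X)}$.*

A. *$V_T\subseteq T^*(Y^*)$ if and only if*
$$F\subseteq T(X)+P. \tag{1}$$

B. *$T$ is a Farkas operator if and only if* (1) *holds and $F$ has the extension property. In particular, an operator with dense range is a Farkas operator if and only if $T(X)+P=Y$.*

PROOF. Let $S$ be $T$ regarded as an operator into $F$, and let $Q=F\cap P$. Then $S^*$ is injective, $S^*(F^*)=T^*(Y^*)$, and $V_T$ is the weak* closure of $S^*(Q^\oplus)$. Condition (1) says that $S(X)+Q=F$. By Lemma II.1 it implies
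$$V_T=S^*(Q^\oplus)\subseteq T^*(Y^*). \tag{2}$$

Conversely, suppose $V_T\subseteq T^*(Y^*)$. The norm-complete convex set $A=V_T\cap B_{X^*}$ is covered by the closed sets $nS^*(B_{F^*})$. By Baire's theorem one of them contains $(1-t)a+tA$ for some $a\in A$ and $0<t<1$. Since $0\in A$, subtraction gives $tA\subseteq 2nS^*(B_{F^*})$. As $S^*$ is injective, $\|g\|\le(2n/t)\|S^*g\|$ on $Q^\oplus$. Lemma II.1 now yields (1), proving A.

Both conditions in B therefore imply (2). Since $Z_T=S^*(P^\oplus|_F)$, the equality $Z_T=V_T$ is then equivalent to $P^\oplus|_F=Q^\oplus$.

**III.2.** *Examples.* Order $C[0,1]$ pointwise. The inclusion of $C^1[0,1]$ is a Farkas operator by B, and its range is not closed. Thus the withdrawn assertion is false in the very space used to illustrate it.

The conclusion drawn from it in [9], IIIa.5.4, is nevertheless correct: indefinite integration on $C[0,1]$ is not a Farkas operator. Indeed, $-\sqrt t$ lies in the closure of its range but dominates no element of the range.

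**III.3.** The next argument is a standard one in semi-Fredholm theory (cf. [12]).

LEMMA III.1. *If* (1) *holds and $T(X)\ne F$, then $F\subseteq W+P$ for some closed subspace $W$ of infinite codimension in $F$.*

PROOF. Keep $S$ and $Q$ as above, and take $c$ from Lemma II.1(c). By Hausdorff's theorem the range of $S^*$ is not closed. Hence $S^*$ is not bounded below on any closed subspace of finite codimension.

We choose a biorthogonal sequence $(y_n,g_n)$ in $F\times F^*$. Given the earlier terms, let $\Pi_n=I-\sum_{i<n}g_i(\cdot)y_i$. Choose $g_n$ of norm one, annihilating $y_1,\dots,y_{n-1}$, with
$$2\|\Pi_n\|\,\|S^*g_n\|\le 2^{-n}/(2c).$$
Put $y_n=\Pi_nu$, where $g_n(u)=1$ and $\|u\|\le2$.

The operator $Ux=\sum g_n(Sx)y_n$ has norm at most $1/(2c)$. Thus $S-U$ satisfies (c) with constant $2c$, and $(S-U)(X)+Q=F$. Its range lies in $W=\bigcap\ker g_n$, which has infinite codimension.

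**III.4.** THEOREM III.2. *$P$ lacks the closed range property if and only if there are closed subspaces $W\subseteq F$ such that $F$ has the extension property, $F\subseteq W+P$, and $\dim F/W=\infty$.*

PROOF. Necessity follows from Theorem III.1 and Lemma III.1.

For sufficiency, choose a compact operator $U:\ell_1\to F$ whose composition with $F\to F/W$ has infinite rank. Define $T(w,a)=w+Ua$ on $W\oplus\ell_1$. As an operator into $F$, it satisfies Lemma II.1(a) with $Q=F\cap P$. Together with the extension property, this makes $Z_T$ weak* closed.

If $T(X)$ were closed, its image in $F/W$ would be closed, since $T(X)\supseteq W$. But that image is the range of a compact operator of infinite rank.

**III.5.** In particular, locally compact cones have the closed range property. For if $W\subseteq F\subseteq W+P$, Lemma II.1(b) shows that the image of a bounded part of $F\cap P$ covers the unit ball of $F/W$. In infinite dimensions such cones are never generating. We turn to cones that are.

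## IV. Cones Without the Closed Range Property

**IV.1.** THEOREM IV.1.

A. *Let $P-P=Y$, and let $Y$ have a quotient isomorphic to $c_0$ or to $\ell_s$, $1<s<\infty$.*

B. *Then $W+P=Y$ for some closed subspace $W$ of infinite codimension. Hence $P$ lacks the closed range property.*

PROOF. Let $\pi$ map $Y$ onto the sequence space in question, whose dual is $\ell_r$ with $1\le r<\infty$. The function $p(g)=\beta(\pi^*g)$ is sublinear on $\ell_r$, and $0\le p(g)\le\|\pi\|\|g\|$. The closure of $\pi(P\cap B_Y)-\pi(P\cap B_Y)$ is a barrel, so it contains a ball about zero. Thus, for some $\delta>0$,
$$p(g)+p(-g)\ge\delta\|g\|. \tag{1}$$

We claim that $p(g)\ge\gamma\|g\|$ on the span of some block sequence, for some $\gamma>0$. Suppose not. By considering tails, we find that every block sequence has normalized successive combinations on which $p$ tends to zero.

Call $L>0$ *admissible* if there are block sequences $(a_n)$, $(b_n)$ with
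$$\|a_n\|=1,\qquad \|b_n\|=L,\qquad p(b_n)\to0,\qquad p(a_n-b_n)\to0 .$$
The number $1$ is admissible, with $a_n=b_n$. By (1),
$$\delta L\le p(b_n)+p(a_n-b_n)+p(-a_n),$$
so every admissible number is at most $\|\pi\|/\delta$.

Let $L$ be admissible, and pass to a subsequence with $\sum[p(b_n)+p(a_n-b_n)]<\infty$. Choose successive finite sets $I_k$ and scalars with $\sum_{n\in I_k}|t_n|^r=1$ such that
$$b_k'=\sum_{n\in I_k}t_n(b_{2n}-b_{2n+1})$$
satisfies $p(b'_k)\to0$. Write the $n$th summand as $|t_n|(b_{n'}-b_{n''})$, where $\{n',n''\}=\{2n,2n+1\}$, and put $a'_k=\sum_{n\in I_k}|t_n|a_{n'}$. Then $\|a'_k\|=1$, $\|b'_k\|=2^{1/r}L$, and
$$p(a'_k-b'_k)\le\sum_{n\in I_k}\big[p(a_{n'}-b_{n'})+p(b_{n''})\big]\to0 .$$
So $2^{1/r}L$ is admissible. Iteration contradicts the bound, and the claim follows.

The closed span $M$ of the resulting block sequence is weak* closed in $\ell_r$, since it is described by linear relations each involving at most two coordinates. Let $W=\{y: g(\pi y)=0\text{ for all }g\in M\}$. Then $W^\perp=\pi^*(M)$ is infinite-dimensional, and Lemma II.2 gives $W+P=Y$. Apply Theorem III.2 with $F=Y$.

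**IV.2.** The preceding theorem covers all generating cones in $c_0$, in $C[0,1]$, and in the infinite-dimensional spaces $L^s(\mu)$, $1\le s<\infty$. For lattice orderings there is a further obstruction. Call $(u_n)$ and $(v_n)$ *twins* if $u_1,v_1,u_2,v_2,\dots$ are non-zero, positive and pairwise disjoint, and the two sequences are equivalent as basic sequences.

THEOREM IV.2. *If a Banach lattice contains twins, in particular if it is not reflexive, then its positive cone lacks the closed range property.*

PROOF. The closed span $F$ of the twins is a sublattice. A positive $g\in F^*$ satisfies $g(y)\le\|g\|\|y^+\|$, and a Hahn-Banach extension with the same bound is positive. So $F$ has the extension property.

The closed span $W$ of the vectors $u_n+v_n$ has infinite codimension in $F$. For every element of $F$ we have
$$\sum(s_nu_n+t_nv_n)\ge-\sum(|s_n|+|t_n|)(u_n+v_n)\in W,$$
the last series converging by equivalence. Theorem III.2 applies.

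A non-reflexive Banach lattice has a sublattice that is lattice isomorphic to $c_0$ or $\ell_1$ ([15], Section 2.4), and so contains twins.

**IV.3.** THEOREM IV.3. *Let $Y$ be reflexive with a $1$-unconditional basis, ordered coordinatewise. Every Farkas operator into $Y$ with dense range is surjective if and only if $Y^*$ contains no twins.*

PROOF. Use III.3 and III.4 with $F=Y$, choosing the compact operator in III.4 to have dense range. They show that the first condition fails exactly when $W+P=Y$ for a closed $W$ of infinite codimension. By Lemma II.2 and reflexivity, this means that
$$\|h^+\|\ge\gamma\|h\| \tag{2}$$
on some infinite-dimensional closed subspace of $Y^*$, with $\gamma>0$.

If $(u_n),(v_n)$ are twins in $Y^*$, then (2) holds on the closed span of the $u_n-v_n$. Indeed, for $h=\sum t_n(u_n-v_n)$ we have $h^+=\sum(t_n^+u_n+t_n^-v_n)$, and equivalence bounds $\|h^-\|$ by a multiple of $\|h^+\|$.

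Conversely, a small perturbation gives (2), with a smaller $\gamma$, on the span of a block sequence $(h_n)$. Applying it to $\pm\sum t_nh_n$ with $t_n\ge0$ shows that $(h_n^+)$ and $(h_n^-)$ are twins.

## V. A Banach Lattice With the Closed Range Property

**V.1.** THEOREM V.1. *There is an infinite-dimensional reflexive space $Y$ with a $1$-unconditional basis whose coordinatewise positive cone $P$ has the following properties.*

A. *If $W\subseteq F$ are closed subspaces and $F\subseteq W+P$, then $\dim F/W<\infty$.*

B. *An operator $T$ from any Banach space into $Y$ has closed range if and only if $V_T\subseteq T^*(Y^*)$. In particular, every Farkas operator into $Y$ has closed range.*

Part B follows from A, Theorem III.1.A and Lemma III.1. It remains to construct $Y$ and prove A.

**V.2.** *The norm.* Put $n_0=1$ and $m_1=4$. For $j=1,2,\dots$ choose in turn $\theta_j\in(0,1)$ and integers $n_j$, $m_{j+1}$ with
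$$n_{j-1}^{1-\theta_j}\le2,\qquad n_j\ge m_j^{\,j},\qquad n_j\ge 6n_{j-1}m_j^2\,n_j^{\theta_j},\qquad m_{j+1}=n_j^2. \tag{1}$$
Consider the countably many tuples $(k,g_1,\dots,g_s)$, where $k$ is an odd positive integer, $s\ge0$, and the $g_i\in c_{00}$ have rational coordinates. Fix an injective map $\sigma$ assigning to each tuple an even integer greater than $k$.

For a set $K$ of non-negative elements of $c_{00}$, define sets $K_j$ as follows.

- For even $j$, $K_j$ consists of all $m_j^{-1}(g_1+\dots+g_d)$ with $d\le n_j$ and successive $g_i\in K$.
- For odd $k$, $K_k$ consists of all $m_k^{-1}(g_1+\dots+g_{n_k})$ with successive rational $g_i\in K_{\sigma(k,g_1,\dots,g_{i-1})}$.

Now let $K$ be the smallest convex set that contains the unit vectors, contains $g'$ whenever $0\le g'\le g\in K$, and contains every $K_j$. The elements of $c_{00}$ with coordinates in $[0,1]$ form a set with these properties, so $K$ lies within it. Define
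$$\|x\|=\sup_{g\in K}g(|x|),\qquad \|x\|_j=\sup_{g\in K_j}g(|x|),\qquad \|x\|^{(d)}=\sup\sum_{l}\|E_lx\|,$$
the last supremum being over families of at most $d$ disjoint intervals.

Let $Y$ be the completion of $(c_{00},\|\cdot\|)$. The unit vectors form a normalized $1$-unconditional basis. The definitions and the minimality of $K$ give, on $c_{00}$,
$$\|x\|=\max\Big\{\|x\|_\infty,\ \sup_j\|x\|_j\Big\},\qquad \|x\|_j\le m_j^{-1}\|x\|^{(n_j)}\le m_j^{-1}\|x\|_{\ell_1}. \tag{2}$$

On any finite set of coordinates, the convex set $\{f:|f|\in K\}$ is dense in the dual unit ball by the bipolar theorem, and so contains its interior. Thus
$$f\in c_{00},\quad \|f\|_{Y^*}<1\qquad\text{imply}\qquad |f|\in K. \tag{3}$$
Consequently, for even $j$, a sum of $n_j$ successive functionals of norm at most one has norm at most $m_j$.

**V.3.** *Upper estimates.* For a block sequence $(y_i)$ in $B_Y$ and a finite interval $I$, write $y_I=\sum_{i\in I}y_i$. Given disjoint intervals $E_1,\dots,E_d$, let $I_l$ be the interval of those $i\in I$ whose support lies in $E_l$. Each $E_l$ meets at most two other supports, so
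$$\sum_l\|E_ly_I\|\le\sum_l\|y_{I_l}\|+2d. \tag{4}$$
In particular, an average $u$ of $2d$ terms of such a sequence satisfies $\|u\|^{(d)}\le2$.

**V.3.1.** LEMMA V.1. *Let $y_1,\dots,y_{n_k}$ be a block sequence in $B_Y$, and let $\gamma\ge0$. Suppose $\|y_I\|_j\le2+\gamma|I|$ for all intervals $I$ and all $j\ge k$. Then*
$$\|y_1+\dots+y_{n_k}\|^{(n_{k-1})}\le(\gamma+m_k^{-2})n_k .$$

PROOF. Put $d=n_{k-1}$, $\theta=\theta_k$ and $\psi(r)=2dr^\theta+\gamma r$. Let $\lambda$ be the maximum of $\|y_I\|/\psi(|I|)$ over non-empty intervals. If $|I|=r$, concavity and (1) give $\sum_l|I_l|^\theta\le d^{1-\theta}r^\theta\le2r^\theta$. Hence, by (4),
$$\|y_I\|^{(d)}\le\lambda(4dr^\theta+\gamma r)+2d. \tag{5}$$

Suppose $\lambda>1$, and take $I$ attaining it. Both $\|y_I\|_\infty$ and all $\|y_I\|_j$ with $j\ge k$ are at most $\psi(r)$. By (2), $\|y_I\|=\|y_I\|_j$ for some $j<k$. Therefore
$$\lambda\psi(r)\le\tfrac14\|y_I\|^{(d)}\le\tfrac34\lambda\psi(r),$$
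which is impossible. So $\lambda\le1$. Now (5) with $r=n_k$, together with (1), gives the result.

**V.3.2.** LEMMA V.2. *Let $(x_i)$ be a block sequence with $\|x_i\|^{(i)}\le1$. For every $k$ there is a set $A$ of $n_k$ indices, with $\min A$ as large as desired, such that $z=\frac{m_k}{2n_k}\sum_{i\in A}x_i$ satisfies*
$$\|z\|\le1,\qquad \|z\|_j\le 1/m_{\min(j,k)}\quad(j\ne k). \tag{6}$$

PROOF. Starting as far out as desired, choose terms $y_1,\dots,y_{n_k}$ of the sequence, in order, and integers $l_1<l_2<\cdots$ such that
$$\|y_s\|^{(n_{l_s})}\le1,\qquad \|y_1+\dots+y_s\|_{\ell_1}\le m_{l_{s+1}} .$$

Fix $j$ and use (2). Each term with $l_s\ge j$ has $\|y_s\|_j\le1/m_j$. Among the remaining terms, the last has norm at most one, and the earlier ones have total $\ell_1$ norm at most $m_j$. Hence
$$\|y_I\|_j\le2+|I|/m_j. \tag{7}$$

Lemma V.1 with $\gamma=1/m_k$ gives $\|z\|^{(n_{k-1})}\le1$. This proves $\|z\|\le1$ and, by (2), the case $j<k$. For $j>k$, (7) and (1) give $\|z\|_j\le m_k/n_k+m_k/(2m_j)\le1/m_k$.

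**V.3.3.** *Reflexivity.* By James's theorem [10], it suffices to show that no normalized block sequence $(y_i)$ is equivalent to the basis of $c_0$ or of $\ell_1$.

For even $j$, a sum of $n_j$ terms has norm at least $n_j/m_j$, which tends to infinity. This excludes $c_0$.

Suppose $\|\sum t_iy_i\|\ge\delta\sum|t_i|$ with $\delta>0$. Form successive vectors $x_i$, each one half of an average of $2i$ terms. Then $\|x_i\|^{(i)}\le1$, and Lemma V.2 gives $\delta m_k/4\le1$ for all $k$, a contradiction.

**V.4.** *Asymmetric norms on a quotient.* From now on suppose that A is false. Thus $W\subseteq F\subseteq W+P$, and $G=F/W$ is infinite-dimensional.

By Lemma II.1(b) there is $c\ge1$ such that every coset $\xi\in G$ contains a positive vector of norm at most $c\|\xi\|$. Applying this to the coset of $-y$ gives
$$h(y)\le c\,\|h^-\|\,\|y\|\qquad(h\in W^\perp,\ y\in F). \tag{8}$$
We shall contradict (8).

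For $L\ge1$ define sublinear functions on $Y$ and $Y/W$ by
$$\nu_L(y)=\|y^+\|+L\|y^-\|,\qquad \mu_L(\xi)=\inf_{y\in\xi}\nu_L(y).$$
They increase with $L$. The positive representatives give a bound independent of $L$:
$$\|\xi\|\le\mu_L(\xi)\le c\|\xi\|\qquad(\xi\in G). \tag{9}$$

**V.4.1.** LEMMA V.3. *Let $(\zeta_n)$ be weakly null in $G$, with $\mu_L(\zeta_n)\to a$. After passing to a subsequence, there are weakly null sequences $y_n\in\zeta_n$ and $h_n\in W^\perp$ with*
$$\nu_L(y_n)\to a,\qquad h_n(\zeta_n)\to a,\qquad \limsup\|h_n^+\|\le1,\qquad\limsup\|h_n^-\|\le L .$$

PROOF. Take nearly minimizing representatives $y_n$. The Hahn-Banach theorem on $Y/W$ gives $h_n\in W^\perp$ with $h_n\le\nu_L$ and $h_n(\zeta_n)=\mu_L(\zeta_n)$. Testing on $P$ and $-P$ shows that $\|h_n^+\|\le1$ and $\|h_n^-\|\le L$.

By reflexivity we may assume that both sequences converge weakly. Their limits lie in $W$ and $W^\perp$, respectively. Subtract these limits. This preserves the cosets and the limit of $h_n(\zeta_n)$.

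It also preserves the upper bounds. Indeed, let $v_n\to v$ weakly in $Y$ or $Y^*$. If $r_n\to\infty$ slowly enough, then $v_n-v$ differs by a norm-null sequence from the restriction of $v_n$ to $(r_n,\infty)$. Hence $\|(v_n-v)^\pm\|\le\|v_n^\pm\|+o(1)$.

**V.4.2.** LEMMA V.4. *For each $\varepsilon\in(0,1)$ there are $\rho>0$, successive finite intervals $E_i$, and vectors $x_i$ and rational functionals $f_i$ supported in $E_i$, such that*
$$\|x_i\|^{(i)}\le1,\qquad\|f_i\|<1,\qquad f_i(x_i)\ge\rho,\qquad f_i^-(|x_i|)\le\varepsilon\rho, \tag{10}$$
*and such that $\operatorname{dist}(x_i,F)\to0$ and $\operatorname{dist}(f_i,W^\perp)\to0$.*

PROOF. We use repeatedly that a weakly null sequence in $Y$ or $Y^*$ has a subsequence differing from a successive sequence by a norm-null one. Put $\eta=\varepsilon/10$, and fix an integer $R\ge c/\eta$.

*Step 1: growth of sums.* Take a normalized weakly null sequence $(\xi_n)$ in $G$. By Ramsey's theorem and diagonalization, as in [2], pass to a subsequence for which
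$$a_t(r)=\lim_{i_1\to\infty,\ i_1<\dots<i_r}\mu_{R^t}(\xi_{i_1}+\dots+\xi_{i_r})$$
exists for all $r\ge1$ and $t=0,\dots,R$. Each $a_t$ is subadditive. By (9) and weak lower semicontinuity of the norm,
$$1\le a_0(r)\le a_1(r)\le\dots\le a_R(r)\le c\,a_0(r). \tag{11}$$

Lemma V.3 with $L=1$ gives, along a subsequence, weakly null $h_n\in W^\perp$ with $\limsup\|h_n\|\le2$ and $\lim h_n(\xi_n)\ge1$. For even $j$, choose $n_j$ indices large and far apart. The corresponding functionals are then as nearly successive as we wish, and the cross terms $h_n(\xi_{n'})$ are as small as we wish. Testing the sum of the $\xi_n$ against the sum of the $h_n$, and using the remark after (3), we obtain
$$a_0(n_j)\ge n_j/(2m_j)\ge\tfrac12n_j^{1-1/j}. \tag{12}$$

*Step 2: choice of a scale.* Fix $d\ge1$ and put $N=2d$. Following James's blocking argument [11], we claim that some $r$ satisfies
$$a_t(Nr)\ge(1-\eta)Na_t(r)\qquad(t=0,\dots,R). \tag{13}$$
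No factor of $b(r)=\prod_t(a_t(r)/r)$ increases when $r$ is replaced by $Nr$. So if (13) failed for every $r$, we would have $b(N^s)\le(1-\eta)^sb(1)$. By (11), this gives $a_0(N^s)\le CN^{s\vartheta}$ for some $C$ and some $\vartheta\in(0,1)$. Subadditivity and expansion in base $N$ then give $a_0(r)\le C'r^\vartheta$ for all $r$, contradicting (12).

Fix $r$ satisfying (13). By (11), some $t<R$ has
$$a_{t+1}(Nr)-a_t(Nr)\le (c/R)\,a_0(Nr)\le\eta\,a_{t+1}(Nr).$$
Put $L=R^t$. Combining the last inequality with (13),
$$a:=\frac{a_t(Nr)}{N\,a_{t+1}(r)}\ge1-2\eta. \tag{14}$$

*Step 3: vectors from $\mu_{RL}$, functionals from $\mu_L$.* The sequence
$$\zeta_n=(\xi_{nr+1}+\dots+\xi_{nr+r})/a_{t+1}(r)$$
is weakly null, and $\mu_{RL}(\zeta_n)\to1$. By Lemma V.3, after passing to a subsequence there is a block sequence $(y_n)$ with $\nu_{RL}(y_n)\to1$ and $\operatorname{dist}(y_n,\zeta_n)\to0$.

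Let $u_n$ be the average of the $n$th group of $N$ consecutive $y$'s, and $\omega_n$ the corresponding average of the $\zeta$'s. Then $\operatorname{dist}(u_n,\omega_n)\to0$, so $\operatorname{dist}(u_n,F)\to0$. By convexity and (4),
$$\limsup\|u_n^+\|\le1,\qquad\limsup\|u_n^-\|\le\frac1{RL},\qquad\limsup\|u_n\|^{(d)}\le2 .$$

The sequence $(\omega_n)$ is weakly null, and $\mu_L(\omega_n)\to a$. Along a further subsequence, Lemma V.3 gives weakly null $h_n\in W^\perp$ with
$$h_n(u_n)\to a,\qquad\limsup\|h_n^+\|\le1,\qquad\limsup\|h_n^-\|\le L .$$
Expanding $h(u)$ into four terms shows that, for any $h$ and $u$,
$$h^-(|u|)\le h^+(u^+)+2h^-(u^-)-h(u).$$
Hence $\limsup h_n^-(|u_n|)\le1+2/R-a\le4\eta$, by (14). For all large $n$ we therefore have
$$\|u_n\|^{(d)}<3,\qquad\|h_n\|<3R^R,\qquad h_n(u_n)>\tfrac12,\qquad h_n^-(|u_n|)<5\eta. \tag{15}$$
The constants in (15) do not depend on $d$.

*Step 4: selection.* Suppose $E_1,\dots,E_{i-1}$ have been chosen. Apply Steps 2 and 3 with $d=i$. Since $(h_n)$ is weakly null, for large $n$ there is a finite interval $E_i$, following the earlier ones and containing the support of $u_n$, with $\|h_n-E_ih_n\|<1/i$.

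Replacing $h_n$ by $E_ih_n$ preserves (15). So does replacing it by a sufficiently close rational functional $h'$ supported in $E_i$, which we take within $1/i$ of $h_n$. Put $x_i=u_n/3$ and $f_i=h'/(3R^R)$. All assertions hold with $\rho=1/(18R^R)$.

**V.5.** PROOF OF THEOREM V.1.A. Fix $0<\varepsilon<1/c$, and take $\rho$, $(x_i)$, $(f_i)$ from Lemma V.4. Passing to a subsequence preserves (10), so we may assume
$$\sum_i\big[\operatorname{dist}(x_i,F)+\operatorname{dist}(f_i,W^\perp)\big]<\infty. \tag{16}$$

Fix an odd $k$. For $s=1,\dots,n_k$ define in turn
$$j_s=\sigma(k,h_1^-,\dots,h_{s-1}^-),\qquad z_s=\frac{m_{j_s}}{2n_{j_s}}\sum_{i\in A_s}x_i,\qquad h_s=\frac1{m_{j_s}}\sum_{i\in A_s}f_i,$$
where $A_s$ is supplied by Lemma V.2 for the index $j_s$ and follows $A_{s-1}$. The $j_s$ are distinct, even, and greater than $k$. By (3), both $h_s^-$ and $|h_s|$ belong to $K_{j_s}$. By (10),
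$$h_s(z_s)\ge\rho/2,\qquad h_s^-(|z_s|)\le\varepsilon\rho/2. \tag{17}$$

Put $z=(m_k/n_k)\sum z_s$ and $h=m_k^{-1}\sum h_s$. The choice of the $j_s$ places $h^-$ in $K_k$. Hence
$$\|h^-\|\le1,\qquad h(z)\ge\rho/2. \tag{18}$$

We estimate $\|z\|$ by Lemma V.1. Let $I$ be an interval of indices $s$. For $j>k$, (6) gives
$$\|z_I\|_j\le1+n_k/m_{k+1}\le2 .$$

For $j=k$, take $g=m_k^{-1}\sum_l g_l\in K_k$, with $g_l\in K_{j'_l}$ and $j'_l=\sigma(k,g_1,\dots,g_{l-1})$. Divide the pairs $(l,s)$ with $s\in I$ into two classes.

- If $j'_l\ne j_s$, then $g_l(|z_s|)\le1/m_{k+1}$ by (6). There are at most $n_k^2=m_{k+1}$ such pairs, so together they contribute at most $1$.
- If $j'_l=j_s$, the injectivity of $\sigma$ gives $l=s$ and $g_i=h_i^-$ for all $i<s$. Thus $g_s=h_s^-$ for every such pair, except possibly the one with largest $s$. By (17) and $\|z_s\|\le1$, these pairs contribute at most $1+|I|\varepsilon\rho/2$.

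It follows that $\|z_I\|_k\le(2+|I|\varepsilon\rho/2)/m_k$. Lemma V.1 therefore applies with $\gamma=\varepsilon\rho/(2m_k)$ and yields
$$\|z\|\le\varepsilon\rho/2+1/m_k. \tag{19}$$

The coefficients of the $x_i$ in $z$, and of the $f_i$ in $h$, lie in $[0,1]$. Keep $k$ fixed and repeat the construction with $\min A_1\to\infty$. By (16), $\operatorname{dist}(z,F)$ and $\operatorname{dist}(h,W^\perp)$ tend to zero, while $\|z\|\le m_k$ and $\|h\|\le n_k$. Hence (8), (18) and (19) give
$$\rho/2\le c\,(\varepsilon\rho/2+1/m_k).$$
Since $\rho$ does not depend on $k$, letting $k\to\infty$ gives $1\le c\varepsilon$. This contradicts the choice of $\varepsilon$ and proves the theorem.

**V.6.** The cone just constructed is normal, as the appendix of [9] required. It also admits Farkas operators of infinite rank, for instance every operator onto an infinite-dimensional closed sublattice.

For a space with a $1$-unconditional basis and the coordinatewise order, Theorems IV.2 and IV.3 show that the closed range property requires the absence of twins in both the space and its dual. We do not know whether this is sufficient.

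## REFERENCES

[1] S. A. Argyros and I. Deliyanni, "Examples of Asymptotic $\ell_1$ Banach Spaces," *Trans. Amer. Math. Soc.*, 349 (1997), 973–95.

[2] A. Brunel and L. Sucheston, "On B-Convex Banach Spaces," *Math. Systems Theory*, 7 (1974), 294–99.

[3] N. Dinh, M. A. Goberna, and M. Volle, "Primal and Dual Characterizations for Farkas Type Lemmas in Terms of Closedness Criteria," arXiv:2503.04226 (2025).

[4] V. Ferenczi, "Quotient Hereditarily Indecomposable Banach Spaces," *Canad. J. Math.*, 51 (1999), 566–84.

[5] V. Ferenczi and C. Rosendal, "Banach Spaces Without Minimal Subspaces," *J. Funct. Anal.*, 257 (2009), 149–93.

[6] W. T. Gowers, "A Solution to Banach's Hyperplane Problem," *Bull. London Math. Soc.*, 26 (1994), 523–30.

[7] W. T. Gowers and B. Maurey, "The Unconditional Basic Sequence Problem," *J. Amer. Math. Soc.*, 6 (1993), 851–74.

[8] F. Hausdorff, "Zur Theorie der linearen metrischen Räume," *J. Reine Angew. Math.*, 167 (1932), 294–311.

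[9] L. Hurwicz, "Programming in Linear Spaces," Chapter 4 of K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford: Stanford University Press, 1958. Reprinted with the corrective note, DOI 10.1007/978-3-0348-0439-4_8.

[10] R. C. James, "Bases and Reflexivity of Banach Spaces," *Ann. Math.*, 52 (1950), 518–27.

[11] R. C. James, "Uniformly Non-Square Banach Spaces," *Ann. Math.*, 80 (1964), 542–50.

[12] A. Lebow and M. Schechter, "Semigroups of Operators and Measures of Noncompactness," *J. Funct. Anal.*, 7 (1971), 1–26.

[13] M. Liu and G. Pataki, "Exact Duals and Short Certificates of Infeasibility and Weak Infeasibility in Conic Linear Programming," arXiv:1507.00290 (2015).

[14] B. Maurey and H. P. Rosenthal, "Normalized Weakly Null Sequence with No Unconditional Subsequence," *Studia Math.*, 61 (1977), 77–98.

[15] P. Meyer-Nieberg, *Banach Lattices*. Berlin: Springer, 1991.

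[16] S. M. Robinson, "Regularity and Stability for Convex Multivalued Functions," *Math. Oper. Res.*, 1 (1976), 130–43.

[17] T. Schlumprecht, "An Arbitrarily Distortable Banach Space," *Israel J. Math.*, 76 (1991), 81–95.

[18] J. Zowe and S. Kurcyusz, "Regularity and Stability for the Mathematical Programming Problem in Banach Spaces," *Appl. Math. Optim.*, 5 (1979), 49–62.
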